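# The cost of robust a posteriori error estimation for a convection-dominated optimal control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allendes, Otárola and Rankin gave two error estimators for a control-constrained convection–reaction–diffusion problem. The first bounds the energy error with explicit constants, but its efficiency bound grows with the Péclet number $\mathrm{Pe}$. The second is robust in a stronger norm, except with respect to the reaction and regularization parameters. We prove lower bounds for estimators, local or not, that receive the wind as part of their input. On one fixed tetrahedral mesh, with piecewise affine solenoidal winds and no data oscillation, every energy-norm estimator that uses $N$ arithmetic operations loses a factor $C^{-N}\mathrm{Pe}$ in the worst case. On this mesh, a polynomial-time estimator that loses only $\mathrm{Pe}^{1-\delta}$, $0<\delta\le1$, exists if and only if $\mathrm P=\mathrm{PSPACE}$. If $\mathrm P\ne\mathrm{PSPACE}$, no polynomial-time estimator is robust in the stronger norm with respect to the wind and either remaining parameter. On a fixed planar mesh, in contrast, a finite formula improves the factor $\mathrm{Pe}$ by a power.

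## 1. Introduction

This paper asks how far the efficiency of error estimators for a convection-dominated control problem can be improved, and at what cost. Let $\Omega=(-\frac12,\frac12)^d$, with $d=3$ except in Section 6.2. Given $f,y_\Omega\in L^2(\Omega)$ and $\vartheta>0$, we minimize
$$J(y,u)=\tfrac12\|y-y_\Omega\|^2_{L^2(\Omega)}+\tfrac\vartheta2\|u\|^2_{L^2(\Omega)}$$
subject to
$$-\nu\Delta y+\boldsymbol b\cdot\nabla y+\kappa y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad -1\le u\le 1 .$$
Here $\nu,\kappa>0$ are constants and the wind $\boldsymbol b$ is Lipschitz and solenoidal. We set $\mathrm{Pe}=\|\boldsymbol b\|_\infty/\sqrt{\nu\kappa}$.

For the state equation, residual estimators can overestimate the energy error by a factor that grows with $\mathrm{Pe}$. They become robust when the dual norm of the convective derivative is added to the error [26, 27]. Sangalli introduced an intermediate norm and obtained an almost robust estimator for it in one dimension [22, 23]. For the control problem, Allendes, Otárola and Rankin [1] built a fully computable energy-norm estimator, whose efficiency constant for SUPG is linear in the mesh Péclet number. They also gave a robust estimator for the stronger norm, and noted that its constants depend on $\kappa$ and $\vartheta$ [1, Remark 5.3].

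The closest impossibility result that we know is due to Li [18], who shows that *local* estimators for interface problems cannot be robust in the contrast. Arguments based on locality leave room for estimators that solve global auxiliary problems or follow streamlines. We restrict only the cost of the estimator, and obtain the following results.

- On one fixed mesh, an energy-norm estimator that uses $N$ operations loses a factor $C^{-N}\mathrm{Pe}$. This bound is unconditional (Theorem 4.2).
- On that mesh, reducing the loss to $\mathrm{Pe}^{1-\delta}$ in polynomial time is possible exactly when $\mathrm P=\mathrm{PSPACE}$ (Corollary 6.2). The hardness extends to the control error alone, and to $\|\boldsymbol b\|_\infty\le\kappa=1$, $\nu\to0$ on graded meshes.
- For the norm of index $s\in[0,1]$ between the two norms of [1], the corresponding sharp factor is $\mathrm{Pe}^{1-s}$. Unless $\mathrm P=\mathrm{PSPACE}$, only the endpoint $s=1$ can be estimated robustly in polynomial time.
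- Under the same hypothesis, even for $s=1$, losses of almost $\kappa^{-1}$ (when $\nu=\kappa$) and $\vartheta^{-3/4}$ (on graded meshes) remain. We state this for matching symmetric stabilizations (Theorem 5.1), and do not claim that these two exponents are sharp.
- On a fixed planar mesh, a finite formula in the sense of Section 2 loses only $\mathrm{Pe}^{0.99}$ (Theorem 6.3). We make no claim about its running time.

The lower bounds are worst-case statements over winds. They say nothing about any one fixed wind.

Our construction draws on several known ideas. First integrals govern the limit of large drift [3]. Three-dimensional flows and ray systems can simulate Turing machines [8, 19, 20]. Space-bounded computation can be made reversible [17], and noise of size $\varepsilon$ leaves a dynamical system a memory of order $\log(1/\varepsilon)$ [7]. Here the computation must be carried by exactly solenoidal finite element fields on a mesh that does not depend on the input, and its outcome must change the discretization error by almost the full factor $\mathrm{Pe}$.

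Section 2 fixes the setting and Section 3 constructs the winds. Sections 4 and 5 contain the lower bounds, and Section 6 the upper bounds.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. The energy product is $(v,z)_E=\nu(\nabla v,\nabla z)+\kappa(v,z)$, with norm $\|\cdot\|_E$ and dual norm $\|\cdot\|_*$. Define $\mathcal K$ on $H^1_0(\Omega)$ by $(\mathcal Kv,z)_E=(\boldsymbol b\cdot\nabla v,z)$. This operator is skew-adjoint, with norm at most $\mathrm{Pe}$. In the spirit of [22], we set
$$\|v\|_{(s)}=\|(I-\mathcal K^2)^{s/2}v\|_E,\qquad 0\le s\le1 .$$
Then $\|v\|_{(1)}^2=\|(I\pm\mathcal K)v\|_E^2=\|v\|_E^2+\|\boldsymbol b\cdot\nabla v\|_*^2$. Up to a factor $\sqrt2$, $\|\cdot\|_{(1)}$ is the robust norm of [1].

Let $S$ and $S^*$ be the solution operators of the state and adjoint equations. Since these equations are represented by $I+\mathcal K$ and $I-\mathcal K$,
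$$\|Sq\|_{(1)}=\|q\|_*,\qquad \|S(\boldsymbol b\cdot\nabla v)\|_E=\|\mathcal K(I+\mathcal K)^{-1}v\|_E\le\|v\|_E, \tag{2.1}$$
and likewise for $S^*$. The optimal triple satisfies
$$\bar y=S(f+\bar u),\qquad \bar p=S^*(\bar y-y_\Omega),\qquad (\bar p+\vartheta\bar u,u-\bar u)\ge0\ \text{ whenever }|u|\le1 .$$

**The scheme.** Let $\mathbb V(\mathscr T)\subset H_0^1(\Omega)$ be the continuous piecewise affine functions on a conforming mesh $\mathscr T$. The scheme of [1] seeks $\bar y_{\mathscr T},\bar p_{\mathscr T}\in\mathbb V(\mathscr T)$ and a piecewise constant $\bar u_{\mathscr T}$. It imposes the variational inequality for piecewise constant $u$. To the Galerkin form of the state equation with load $q$ it adds one of the following terms:

- SUPG: $\sum_K\tau_K(\boldsymbol b\cdot\nabla y+\kappa y-q,\boldsymbol b\cdot\nabla v)_K$;
- GLS: $\sum_K\tau_K(\boldsymbol b\cdot\nabla y+\kappa y-q,\boldsymbol b\cdot\nabla v+\kappa v)_K$;
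- CIP or ES: a symmetric positive semidefinite form in $(y,v)$ that does not involve $q$.

The adjoint equation is stabilized independently, with $-\boldsymbol b$ in place of $\boldsymbol b$. We assume that $0\le\tau_K\le1/\kappa$ and that $\tau_K$ depends only on $h_K$, $\|\boldsymbol b\|_{L^\infty(K)}$, $\nu$ and $\kappa$. The total error is
$$\mathcal E_s=\big(\|\bar y-\bar y_{\mathscr T}\|_{(s)}^2+\|\bar p-\bar p_{\mathscr T}\|_{(s)}^2+\|\bar u-\bar u_{\mathscr T}\|^2\big)^{1/2}.$$
The spectral theorem and Hölder's inequality give
$$\mathcal E_0\le\mathcal E_s\le\mathcal E_0^{1-s}\mathcal E_1^s,\qquad \mathcal E_1\le(1+\mathrm{Pe})^{1-s}\mathcal E_s. \tag{2.2}$$

**Estimators.** An *instance* consists of a mesh, the parameters $\nu,\kappa,\vartheta$, a solenoidal $\boldsymbol b\in\mathbb V(\mathscr T)^d$, elementwise affine $f$ and $y_\Omega$, and a discrete solution. The oscillation terms $\mathrm{osc}_K$ of [1] vanish for every instance.

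An *estimator for $\mathcal E_s$ with gap $\Lambda$* on a class of instances is any function $\eta$ with $\mathcal E_s\le\eta\le\Lambda\mathcal E_s$ on that class. Thus $\Lambda$ is the product of the reliability and efficiency constants. We use three notions of cost.

- $\eta$ *uses $N$ operations* if an algebraic computation tree of depth $N$ computes it from the nodal data. The tree may use $+,-,\times,/,\sqrt{\ }$, comparisons and real constants.
- $\eta$ is a *finite formula* if, on a given mesh, it is definable in $\mathbb R_{\mathrm{an},\exp}$. This allows, in addition, $\exp$, $\log$, and infima or suprema over finitely many real variables.
- $\eta$ is *polynomial-time* if a Turing machine computes it, as a rational number, in time polynomial in the binary length of a rational instance.

**Invisible loads.** As in [18], we use loads that the scheme does not see. Let $K$ and $K'$ be the tetrahedra with common base $\operatorname{conv}\{(\pm1,0,0),(0,3,0)\}$ and apexes $(0,1,1)$ and $(0,2,-1)$. They have equal volume and equal diameter, their union is convex, and none of their faces is vertical. A *doublet* is a multiple of a dilated and translated copy of $r_0=x_1(\mathbf 1_K-\mathbf 1_{K'})$.

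**Lemma 2.1** (vanishing discrete solution). *Let $f$ and $y_\Omega$ be sums of doublets. Suppose that each doublet is carried by two mesh elements on whose union $\boldsymbol b$ is constant. Then $(0,0,0)$ is a discrete solution. It is the only one if $\vartheta\kappa^2\ge2$, or if both equations carry the same CIP or ES term.*

*Proof.* For affine $v$ we have $(x_1,v)_K=\frac{|K|}{20}\big(v(1,0,0)-v(-1,0,0)\big)$, and the same on $K'$. So $r_0$ has zero mean on each element and is orthogonal to $\mathbb V(\mathscr T)$. Since $\tau_K=\tau_{K'}$, the data drop out of the scheme.

Let $(y,p,u)$ be a discrete solution. Testing the variational inequality with $0$ gives $(p,u)+\vartheta\|u\|^2\le0$. For matching symmetric terms, $(p,u)=\|y\|^2$, so $u=0$.

In general, test the state equation with $y$ and put $Y=\kappa y$. Then $(Y,Y-u)$ is at most $\frac14\|Y-u\|^2$ for SUPG, $\frac14\|u\|^2$ for GLS, and $0$ otherwise. In each case $\kappa\|y\|\le\frac54\|u\|$. Similarly $\kappa\|p\|\le\frac54\|y\|$. Hence $\vartheta\kappa^2\|u\|\le\frac{25}{16}\|u\|$, which forces $u=0$ when $\vartheta\kappa^2\ge2$. Then $y=p=0$. $\square$

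## 3. A family of winds for the state equation

Fix a language $L\subset\{0,1\}^*$ that is decidable in linear space. We build a load $r$ and winds $\boldsymbol b_w$ with two properties. If $w\in L$, then $r$ is a convective derivative. If $w\notin L$, then $r$ correlates with a first integral of $\boldsymbol b_w$.

Points of $\mathbb R^3$ are written $(x,t)$ with $x\in\mathbb R^2$. A map is *PL* if it is continuous, and affine with rational coefficients on each of finitely many rational polyhedra. The constants $c,C$ may depend on $L$, but never on $w$.

### 3.1. Stages

A *stage* consists of two objects:

- a compactly supported Lipschitz field $\beta:\mathbb R^2\times[0,T]\to\mathbb R^2$ with $\operatorname{div}_x\beta=0$ that vanishes for $t=0$ and $t=T$;
- a finite union $X$ of closed rational boxes on which $\beta$ is PL.

The flow $\Phi_t$ of $\dot x=\beta(x,t)$ is bi-Lipschitz and preserves area. A point $x$ is *tracked* if $(\Phi_t(x),t)\in X$ for all $t$. Stages can be concatenated in $t$.

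Stages are obtained by *gluing*. Let $\beta_j=\nabla_x^\perp\psi_j$, with $\psi_j(0,t)=0$, be PL fields on $\mathbb R^2\times[0,T]$ that vanish at both ends. Let $X_j$ be disjoint finite unions of boxes. Choose smooth cutoffs $\chi_j$ with disjoint compact supports and $\chi_j=1$ near $X_j$. Then $\sum_j\nabla_x^\perp(\chi_j\psi_j)$ is a stage. It equals $\beta_j$ on $X_j$ and depends linearly on the $\beta_j$.

We need two elementary PL fields. The field $(1-|t-1|)a$, $0\le t\le2$, translates by $a$. Next let $\sigma(t)=\min\{1,\max\{0,t\}\}$ and $\gamma(x_2)=\sigma(\frac12+x_2/M)$. The field
$$\mu\big(\sigma(t)-\sigma(t-1-\gamma(x_2))\big)(1,0),\qquad 0\le t\le3,$$
adds $\mu(1+\gamma(x_2))$ to $x_1$. For large $M$, and followed by a translation, it realizes any rational horizontal shear on a given bounded set. Vertical shears are obtained in the same way. Together they generate $SL_2(\mathbb Q)$.

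**Lemma 3.1** (rearrangement). *Let $D_1,\dots,D_k$ be disjoint closed rational rectangles. Let $F_j$ be rational affine maps of determinant one such that the sets $F_j(D_j)$ are disjoint. Then some stage tracks every point of every $D_j$ and satisfies $\Phi_T=F_j$ on $D_j$.*

*Proof.* Let $o_j$ be the centre of $D_j$. The sets $D_j+mo_j$ are disjoint for all $m\ge0$, because a linear functional that separates two rectangles orders their centres in the same way. The set of $k$-tuples of distinct points in the plane is open and connected. So it contains a rational polygonal path from $(o_j)_j$ to $(F_j(o_j))_j$.

Move all rectangles simultaneously, each by its own PL field:

1. Translate $D_j$ by $mo_j$.
2. Apply the linear part of $F_j$ about the new centre.
3. Move the centres along $1+m$ times the polygonal path.
4. Translate by $-mF_j(o_j)$.

The sets stay disjoint during moves 1 and 4. During moves 2 and 3 they stay within a distance independent of $m$ from points that are at least $cm$ apart. For a large integer $m$, the swept tubes in $\mathbb R^2\times[0,T]$ are therefore disjoint compact sets. Cover them by disjoint sets $X_j$ and glue. $\square$

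### 3.2. Construction of the machine

We describe a linear bounded automaton for $L$ with its head between two tape cells. A configuration is a triple $(q,\alpha,\omega)$. Here $q\in\mathbb N$ is the state, and $\alpha$ and $\omega$ are the words to the right and left of the head, read outwards. Each word contains the letter $\#$ exactly once, at its end. The finitely many rules have the form
$$(q,a\alpha,\omega)\to(q',\alpha,a'\omega)\qquad\text{or}\qquad(q,\alpha,a\omega)\to(q',a'\alpha,\omega),$$
with $a,a'\ne\#$. At most one rule applies to each configuration. By adding a parity bit to the state, we ensure that $q\ne q'$.

For $w\in\{0,1\}^n$, let
$$c_w=(q_0,w{\dashv}\#,{\vdash}\#),\qquad c_n^+=(q_+,0^n{\dashv}\#,{\vdash}\#).$$
No rule applies in the state $q_+$. We let the machine erase its tape before accepting. Started in $c_w$ it then halts, and it halts in $c_n^+$ exactly when $w\in L$.

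Number the letters by the odd integers $1,3,\dots,B-2$, with $0\mapsto1$ and $1\mapsto3$. Let $I_\alpha\subset[0,1]$ be the closed interval of numbers whose base-$B$ expansion begins with $\alpha$. Put
$$D(q,\alpha,\omega)=(2q+I_\alpha)\times I_\omega .$$
We call $D(c)$ the *cell* of the configuration $c$. Distinct configurations have disjoint cells. The *standard map* between two rectangles is the affine bijection with positive diagonal linear part.

**Lemma 3.2** (the machine as a flow). *There is a permutation $\pi$ of the configurations, preserving $|\alpha|+|\omega|$, such that $c_n^+$ lies on the cycle of $c_w$ if and only if $w\in L$. Moreover, some stage tracks all cells and maps each $D(c)$ onto $D(\pi c)$ by the standard map.*

*Proof.* We use a variant of the tree traversal in [17]. Join each configuration to its successor. The component of $c_w$ is finite, each vertex has at most one successor, and one vertex has none. Counting edges shows that the component is a tree with exactly one halting vertex. Hence it contains $c_n^+$ if and only if $w\in L$.

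The edges that belong to rule $j$ form a matching. Let $\iota_j$ exchange their endpoints, and let $\pi$ be the composition of the $\iota_j$. On our tree, $\pi$ is a product of the transpositions of all edges, each taken once. Each factor merges two cycles, so $\pi$ is a single cycle there [10].

For a rule of the first form, consider the rectangles $D(q,\tilde a,\emptyset)$ and $D(q',\emptyset,\tilde a)$ for all letters $\tilde a$, and $D(\tilde q,\emptyset,\emptyset)$ for $\tilde q\ne q,q'$. They are disjoint, and every cell lies in one of them. By Lemma 3.1, one stage exchanges $D(q,a,\emptyset)$ and $D(q',\emptyset,a')$ by the standard maps and fixes the other rectangles. This stage realizes $\iota_j$. Rules of the second form are symmetric. Concatenate these stages. $\square$

### 3.3. Construction of the load

The cells are exponentially small, whereas the load must live on a fixed mesh. We localize it by finite differences, in the way that box splines arise from truncated powers [6]. Fix a square $W=[-M,M]^2$, $M\in\mathbb N$, that contains all cells.

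**Lemma 3.3** (localization). *There are a rational doublet $r_*$, a finite set $Z\subset\mathbb Q^2$ containing $0$, integers $m_j$, vectors $a_j\in\mathbb Q^2$ and a rational $\epsilon_0\in(0,1]$ with the following properties. The squares $z+4W$, $z\in Z$, are disjoint. If $g(x)=\int r_*(x,t)\,dt$ and $0<\epsilon\le\epsilon_0$, then*
$$g_\epsilon=\sum_jm_j\,g(\cdot+\epsilon a_j)$$
*vanishes outside the discs of radius $\epsilon$ about the points of $Z$. Its part $\Gamma_\epsilon$ near $0$ satisfies $\|\Gamma_\epsilon\|_{L^2(\mathbb R^2)}\ge c\epsilon^3$.*

*Proof.* Start with $r_*=r_0$. Then $g$ is $x_1$ times the difference of two distinct tent functions. So it is Lipschitz, compactly supported and not zero. It is quadratic on each cell of an arrangement of finitely many rational lines. Let $Z$ be the set of their crossing points, and dilate $r_*$ until the squares $z+4W$ are disjoint.

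Let $d_1,\dots,d_k$ be rational direction vectors of the lines. Let $\Delta_\epsilon$ be the product over $i$ of the third differences with step $\epsilon d_i$, and put $g_\epsilon=\Delta_\epsilon g$. The value $g_\epsilon(x)$ involves only the disc of radius $3\epsilon\sum|d_i|$ about $x$. Choose the $d_i$ so short that this disc can meet two nonparallel lines only if $\operatorname{dist}(x,Z)<\epsilon$. For every other $x$, the function $g$ is quadratic on all chords of the disc parallel to some $d_i$. Hence $g_\epsilon(x)=0$.

Near $z\in Z$ we have $g(z+x)=g(z)+g_{z,1}(x)+g_{z,2}(x)$, where $g_{z,i}$ is positively homogeneous of degree $i$. For small $\epsilon$ and $|x|\le1$, it follows that
$$g_\epsilon(z+\epsilon x)=\epsilon\,\Delta_1g_{z,1}(x)+\epsilon^2\Delta_1g_{z,2}(x).$$
The Fourier transform of $g_\epsilon$ is a product of nonzero entire functions, so $g_\epsilon\ne0$. Hence for some $z$ the two coefficient functions do not both vanish on the unit disc. Translate this $z$ to $0$. The lower bound follows for small $\epsilon$. $\square$

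Now let $\zeta,\zeta'\in W$ and $0<\epsilon\le\epsilon_0$ be parameters, and consider the shifts $a=\epsilon a_j-\zeta$ and $a=\epsilon a_j-\zeta'$. Fix a rational square $U$, independent of the parameters. We take it so large that it contains all squares $z+4W$, and that each $U+a$ contains the projection of $\operatorname{supp}r_*$.

A *deposit* with weight $m$ and shift $a$ consists of three stages:

1. Translate $U$ by $a$.
2. Take $\beta=0$, and place there a vertical translate of the doublet $mr_*$. Here $X$ is a box that tracks $U+a$. Its interior contains the support of the doublet, dilated by $2$ about an interior rational point.
3. Translate back.

A particle $x\in U$ returns to $x$, and the load integrates to $m\,g(x+a)$ along its path. No other particle meets the load.

After the stage of Lemma 3.2 we concatenate:

- the deposits with weights $m_j$ and shifts $\epsilon a_j-\zeta$;
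- a stage that tracks all squares $z+2W$, fixes $2W$, and translates the others by $\zeta'-\zeta$;
- the deposits with weights $-m_j$ and shifts $\epsilon a_j-\zeta'$.

From now on $\beta$, $X$, $T$ and $\Phi_t$ refer to the whole concatenation, and $r$ is the sum of its doublets. We choose the boxes to contain the relevant tubes for all parameter values. Then $X$ and $r$ do not depend on $(\epsilon,\zeta,\zeta')$, and $\beta$ is affine in these parameters.

Define $v_0(\Phi_t(x),t)=\int_0^tr(\Phi_{t'}(x),t')\,dt'$. This function is supported in $X$. It is Lipschitz, uniformly in the parameters, because doublets have no vertical faces. After the first deposits it equals $g_\epsilon(\cdot-\zeta)$. The middle stage moves all its bumps but one to the places where the last deposits cancel them. Therefore
$$(\beta,1)\cdot\nabla v_0=r,\qquad v_0(\cdot,0)=0,\qquad v_0(\cdot,T)=\Gamma_\epsilon(\cdot-\zeta)-\Gamma_\epsilon(\cdot-\zeta'). \tag{3.1}$$
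All cells are still tracked, and $\Phi_T$ still maps $D(c)$ onto $D(\pi c)$ by the standard map.

### 3.4. The final family

**Theorem 3.4** (winds that decide $L$). *There are integers $A,B\ge3$ and the following rational objects:*

- *a mesh $\mathscr T$ of $\Omega$;*
- *solenoidal fields $\boldsymbol b_0,\boldsymbol b_1,\boldsymbol b_2\in\mathbb V(\mathscr T)^3$ with $\sum_i\|\boldsymbol b_i\|_\infty\le1$;*
- *a sum $r$ of doublets with $\|r\|_\infty\le1$, each carried by two elements on whose union the $\boldsymbol b_i$ are constant.*

*For $w\in\{0,1\}^n$, $n\ge1$, put $\langle w\rangle=\sum_iw_iB^{-i}$ and*
$$\boldsymbol b_w=\boldsymbol b_0+B^{-n}\boldsymbol b_1+\langle w\rangle\boldsymbol b_2 .$$

*(a) If $w\in L$, then $r=\boldsymbol b_w\cdot\nabla v$ for some $v\in H^1_0(\Omega)$ with $\|v\|_{H^1}\le A^n$.*

*(b) If $w\notin L$, then some $\phi\in H^1_0(\Omega)$ satisfies $\boldsymbol b_w\cdot\nabla\phi=0$, $\|\phi\|_{H^1}=1$ and $(r,\phi)\ge A^{-n}$.*

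*Proof.* The proof has four steps.

**Step 1: periodic functions.** Let $\zeta$ and $\zeta'$ be the centres of $D(c_w)$ and $D(c_n^+)$, and let $\epsilon=\epsilon_0B^{-n-3}$. All three are rational affine functions of $(B^{-n},\langle w\rangle)$. The function $\Gamma_\epsilon(\cdot-\zeta)$ is supported in $D(c_w)$. For each configuration $c$ of the same length, let $\Gamma_c$ be its transport to $D(c)$ by the standard map. Then
$$\Gamma_c\circ\Phi_T^{-1}=\Gamma_{\pi c},\qquad \Gamma_{c_n^+}=\Gamma_\epsilon(\cdot-\zeta').$$
Any sum $h$ of distinct $\Gamma_c$ has Lipschitz constant at most $CB^n$. So does the function $\hat h(x,t)=h(\Phi_t^{-1}x)$, which is supported in $X$ and satisfies $(\beta,1)\cdot\nabla\hat h=0$.

If $w\in L$, let $k$ be minimal with $\pi^kc_w=c_n^+$. Take $h=\sum_{i<k}\Gamma_{\pi^ic_w}$ and $v=v_0+\hat h$. By (3.1), $(\beta,1)\cdot\nabla v=r$ and $v(\cdot,T)=v(\cdot,0)=h$.

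If $w\notin L$, let $h$ be the sum over the cycle of $c_w$, and let $\phi=\hat h$. Then $\phi(\cdot,T)=\phi(\cdot,0)=h$. Since $c_n^+$ is not on the cycle,
$$\int r\phi=\int_{\mathbb R^2}h\,v_0(\cdot,T)=\|\Gamma_\epsilon\|^2_{L^2(\mathbb R^2)}\ge cB^{-6n}.$$

**Step 2: closing the streamlines.** Choose a rational square $P$ whose interior contains the projections of $X$ and of the support of $\beta$, for all parameters. Translate in $x_1$ so that $\mathcal C=P\times[0,T]$ lies in the wedge $x_1\ge|t|+1$. Let $\Psi(\xi)=|\xi|$ for $|\xi|\ge1$ and $\Psi(\xi)=(1+\xi^2)/2$ otherwise. Put
$$\psi=\tfrac12\big(\Psi(x_1+t)+\Psi(x_1-t)\big),\qquad \boldsymbol c=(-\partial_t\psi,0,\partial_{x_1}\psi).$$
The field $\boldsymbol c$ is PL and solenoidal. In the wedge, $\psi=x_1$ and $\boldsymbol c=(0,0,1)$.

The set $\{(\psi,x_2)\in P\}$ lies in a rational cube $Q_0$. Take $\chi\in C_c^\infty(\mathbb R^2)$ with $\chi(\psi,x_2)=1$ on $Q_0$, and define
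$$\tilde{\boldsymbol b}=\chi(\psi,x_2)\boldsymbol c+(\beta,0)=\tilde{\boldsymbol b}_0+B^{-n}\tilde{\boldsymbol b}_1+\langle w\rangle\tilde{\boldsymbol b}_2 .$$
Each $\tilde{\boldsymbol b}_i$ is Lipschitz, solenoidal, and PL on $X'=X\cup\overline{Q_0\setminus\mathcal C}$. Let $Q$ be a rational cube whose interior contains $Q_0$ and the supports of these fields.

Extend $v$ and $\phi$ by $h(\psi,x_2)$ outside $\mathcal C$. The extensions are Lipschitz and supported in $X'$. They satisfy $\tilde{\boldsymbol b}\cdot\nabla v=r$ and $\tilde{\boldsymbol b}\cdot\nabla\phi=0$. These identities survive any change of the wind outside $X'$.

**Step 3: the mesh.** Remove from $Q$ the doubled supports of the doublets. Triangulate the rest, with rational vertices, compatibly with $X'$ and with the affine pieces of the $\tilde{\boldsymbol b}_i$ in $X'$.

Each removed set is the union of the two tetrahedra of a doublet and six convex frusta. Cone each lateral side of a frustum, over its subdivided boundary, from an interior rational point. Then cone each frustum in the same way. This gives a conforming mesh in which the tetrahedra of the doublets are elements.

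Let $\boldsymbol b_i'$ be the continuous piecewise affine field that equals $\tilde{\boldsymbol b}_i$ at the vertices in $X'$ and vanishes at all other vertices. Group the elements outside $X'$ into classes connected through faces. The boundary of a class lies in $X'\cup\partial Q$, where $\boldsymbol b_i'=\tilde{\boldsymbol b}_i$. Hence $\operatorname{div}\boldsymbol b_i'$ has zero mean on each class.

**Step 4: removing the divergence.** We use a Worsey–Farin split (cf. [15]). In each element $K$ outside $X'$, choose a rational point $z_K$ close to the incentre. If two such elements $K,K'$ share a face $F$, the segment $[z_K,z_{K'}]$ crosses $F$ at an interior point $z_F$. Split these faces at $z_F$, and cone each such $K$ from $z_K$. This defines $\mathscr T$. Let $\lambda_z$ denote its hat functions.

The field $\lambda_{z_F}(z_{K'}-z_K)$ has constant positive divergence on $\operatorname{conv}(F,z_K)$ and constant negative divergence on $\operatorname{conv}(F,z_{K'})$. It vanishes elsewhere. The map $a\mapsto\operatorname{div}(\lambda_{z_K}a)$ is injective on $\mathbb R^3$. So its range consists of all mean-zero functions on $K$ that are constant on the four cones over the faces.

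Combining these fields, we obtain the divergence $\mathbf 1_K/|K|-\mathbf 1_{K'}/|K'|$. Such functions span the elementwise constants with zero mean on each class. Thus $\operatorname{div}\boldsymbol b_i'$ is the divergence of a rational field in $\mathbb V(\mathscr T)^3$ that vanishes on $X'$. Subtract this field to obtain $\boldsymbol b_i$.

Finally, rescale $Q$ to $\Omega$, normalize $r$, the $\boldsymbol b_i$ and $\phi$, and take $A$ large. $\square$

## 4. Lower bounds for the optimal control problem

We first translate the alternative in Theorem 3.4 into bounds on the error.

**Lemma 4.1** (two kinds of load). *Let $\kappa=1$, $f=0$ and $y_\Omega=R$, and let the discrete solution be zero.*

*(a) If $R=\boldsymbol b\cdot\nabla v$ with $v\in H_0^1(\Omega)$, then*
$$\mathcal E_0\le(1+3/\vartheta)\|v\|_E,\qquad \mathcal E_1\le\|R\|_*+3\|v\|_E/\vartheta .$$

*(b) If $\phi\in H^1_0(\Omega)$, $\boldsymbol b\cdot\nabla\phi=0$ and $|\bar p|\le\vartheta$, then*
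$$(R,\phi)\le\big(\|\phi\|_*+\sqrt\vartheta\,\|\phi\|_E\big)\big(\|R\|\,\|\bar u\|\big)^{1/2}.$$

*Proof.* The variational inequality with $u=0$ gives
$$\vartheta\|\bar u\|^2+\|\bar y\|^2\le(R,\bar y)=(S^*R,\bar u). \tag{4.1}$$

In case (a), (2.1) and (4.1) yield $\|\bar u\|\le\|v\|_E/\vartheta$. By (2.1) we also have
$$\|\bar y\|_{(1)}\le\|\bar u\|,\qquad\|\bar p\|_E\le\|\bar y\|+\|v\|_E,\qquad\|\bar p\|_{(1)}\le\|\bar y\|+\|R\|_* .$$
Adding these bounds proves (a).

In case (b), $\bar p=-\vartheta\bar u$. By (4.1), both $\|\bar y\|$ and $\|\bar y-R\|$ are at most $\|R\|$. Hence
$$\|\bar y\|_E^2=(\bar u,\bar y)\le\|R\|\|\bar u\|,\qquad \|\bar p\|_E^2=(\bar y-R,\bar p)\le\vartheta\|R\|\|\bar u\| .$$
Testing the adjoint equation with $\phi$ gives $(R,\phi)=(\bar y,\phi)-(\bar p,\phi)_E$, and (b) follows. $\square$

We now fix the language. A word $1w'$ belongs to $L$ if $w'$ encodes a true quantified Boolean formula. A word that begins with $0$ belongs to $L$ if it ends with $1$. This language is decidable in linear space and is PSPACE-complete [25].

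Let $\mathscr T$ be the mesh of Theorem 3.4. We write $\mathcal I$ for the class of instances on $\mathscr T$ with $\nu=\kappa=1$ and $\vartheta=2$.

We also need graded meshes. The shell $\Omega\setminus\frac12\Omega$ is a union of frusta over the boundary faces of $\mathscr T$. Triangulate them by coning, without subdividing their triangular ends. Let $\mathscr T_k$ consist of $2^{-k}\mathscr T$ and $k$ scaled copies of this shell. These meshes are uniformly shape regular, have $O(k+1)$ elements, and satisfy $\mathscr T_0=\mathscr T$.

**Theorem 4.2** (the Péclet factor). *Let $0\le s<1$ and $0<\delta\le1-s$, and take any combination of the stabilizations in Section 2.*

*(i) Let $\lambda\ge1$, and let an estimator for $\mathcal E_s$ have gap $\Lambda$ on the instances of $\mathcal I$ with $\mathrm{Pe}\le\lambda$. If it uses $N\ge1$ operations, then*
$$\Lambda\ge C^{-N}\lambda^{1-s}.$$
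*If it is a finite formula on $\mathcal I$, then $\Lambda\ge c\lambda^{1-s}$, where $c>0$ depends on the formula but not on $\lambda$.*

*(ii) If a polynomial-time estimator for $\mathcal E_s$ has gap $O((1+\mathrm{Pe})^{1-s-\delta})$ on $\mathcal I$, then $\mathrm P=\mathrm{PSPACE}$.*

*(iii) The same conclusion follows from a polynomial-time estimator with gap $O(\nu^{-(1-s-\delta)/2})$ on the instances with mesh $\mathscr T_k$, $\nu=4^{-k}$, $\kappa=1$, $\vartheta=2$ and $\|\boldsymbol b\|_\infty\le1$.*

*For $s=0$, all statements remain true with $\|\bar u-\bar u_{\mathscr T}\|$ in place of $\mathcal E_0$.*

*Proof.* **Step 1: the instances.** For $w\in\{0,1\}^n$, $\lambda\ge1$ and $\ell=2^{-k}$, take the mesh $\mathscr T_k$ and
$$\nu=\ell^2,\quad\kappa=1,\quad\vartheta=2,\quad\boldsymbol b=\lambda\ell\,\boldsymbol b_w(\cdot/\ell),\quad f=0,\quad y_\Omega=R=r(\cdot/\ell).$$
All functions are extended by zero. Then $\mathrm{Pe}\le\lambda$ and $\|R\|\le\ell^{3/2}$. By Lemma 2.1, zero is the unique discrete solution. The maximum principle gives $|\bar y|\le1$ and $|\bar p|\le2=\vartheta$. Note also that $\|z(\cdot/\ell)\|_E=\ell^{3/2}\|z\|_{H^1}$.

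If $w\in L$, apply Lemma 4.1(a) to $\lambda^{-1}v(\cdot/\ell)$ and use (2.2). If $w\notin L$, apply Lemma 4.1(b) to $\phi(\cdot/\ell)$. We obtain
$$\mathcal E_s\le C_1\ell^{3/2}A^n\lambda^{s-1}\quad(w\in L),\qquad \mathcal E_s\ge\|\bar u\|\ge\theta:=\tfrac16\ell^{3/2}A^{-2n}\quad(w\notin L).$$
Consequently, an estimator with gap $\Lambda$ satisfies
$$6C_1\Lambda A^{3n}<\lambda^{1-s}\quad\Longrightarrow\quad\big(w\in L\iff\eta<\theta\big). \tag{4.2}$$
The same holds, with $s=0$, for an estimator of the control error.

**Step 2: polynomial time.** For (ii), take $k=0$ and $\lambda=4^{mn}$. For (iii), take $k=2mn$ and $\lambda=2^k$. If the fixed integer $m$ is large, the premise of (4.2) holds for all $n$. The instance and $\theta$ can be written down in time polynomial in $n$. Hence $L\in\mathrm P$.

**Step 3: the unconditional bounds.** Take $k=0$ and replace $\langle w\rangle$ by a real parameter $\xi\in[0,1]$. The discrete solution remains zero. As $w$ runs lexicographically through the words of length $n\ge2$ that begin with $0$, the number $\langle w\rangle$ increases and membership in $L$ alternates. Under the premise of (4.2), the set $\{\xi:\eta<\theta\}$ therefore has at least $2^{n-2}$ components.

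By Ben-Or's theorem [2], a subset of $\mathbb R$ decided by a tree of depth $N'$ has at most $C6^{N'}$ components. Here $N'\le N+C$. So the premise fails for $n=3N+n_0$, with a fixed $n_0$. This proves the first bound in (i).

The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [11], so the sets in a definable family have a bounded number of components. We apply this with $\lambda$, $B^{-n}$ and $\theta$ as real parameters. For a finite formula, the premise then fails for some $n$ independent of $\lambda$. This proves the second bound. $\square$

**Remark 4.3** (scope). Part (i) covers the estimators of [1]. It also covers any estimator that solves finitely many global linear, least-squares or eigenvalue problems in fixed finite element spaces and combines the results by a finite formula.

## 5. Lower bounds in the robust norm

For a single equation, the error in $\|\cdot\|_{(1)}$ equals the dual norm of the residual, and it can be estimated robustly in $\kappa$ as well [27]. The coupling in the optimality system destroys this property.

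**Theorem 5.1** (reaction and regularization). *Let both equations carry the same CIP or ES term, and let $0<\delta<\frac34$. Then $\mathrm P=\mathrm{PSPACE}$ if $\mathcal E_1$ has a polynomial-time estimator with either of the following gaps:*

*(i) $O(\kappa^{\delta-1})$ on the instances with mesh $\mathscr T$, $\nu=\kappa\le1$, $\vartheta=1$ and $\|\boldsymbol b\|_\infty\le1$;*

*(ii) $O(\vartheta^{\delta-3/4})$, uniformly in the wind, on the instances with meshes $\mathscr T_k$, $\nu=\kappa=1$ and $\vartheta\le1$.*

*Proof.* In both constructions below, zero is the unique discrete solution by Lemma 2.1.

**Step 1: reaction.** Take $\nu=\kappa\le A^{-n}/2$, $\boldsymbol b=\boldsymbol b_w$, $f=r/\kappa$ and $y_\Omega=0$. Then $\|\cdot\|_*=\kappa^{-1/2}\|\cdot\|_{H^{-1}}$, $\|\bar u\|\le1$ and $\|f+\bar u\|\le2/\kappa$.

If $w\in L$, then (2.1) gives $\|\bar y\|\le\|Sf\|+\|S\bar u\|\le2A^n/\kappa$. Therefore
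$$\mathcal E_1\le\|f+\bar u\|_*+\|\bar y\|_*+1\le CA^n\kappa^{-3/2}.$$

If $w\notin L$, test the state equation with $\phi$. This gives $\kappa\|\bar y\|_{H^1}\ge A^{-n}/\kappa-1\ge A^{-n}/(2\kappa)$. Testing it with $\bar y$ gives
$$\kappa\|\bar y\|_{H^1}^2\le\tfrac2\kappa\|\bar y\|\le\tfrac2\kappa\|\bar y\|_{H^1}^{1/2}\|\bar y\|_{H^{-1}}^{1/2}.$$
Hence $\|\bar y\|_{H^{-1}}\ge\frac14\kappa^4\|\bar y\|_{H^1}^3\ge\frac1{32}A^{-3n}\kappa^{-2}$, and
$$\mathcal E_1\ge\|\bar p\|_{(1)}=\|\bar y\|_*\ge cA^{-3n}\kappa^{-5/2}.$$

**Step 2: regularization.** Let $\ell=2^{-k}$ and $\vartheta=\ell^4$. Take $\boldsymbol b=\ell^{-5}\boldsymbol b_w(\cdot/\ell)$, $f=0$ and $y_\Omega=R=\vartheta\,r(\cdot/\ell)$. Put $\rho=\vartheta\ell^{3/2}$, so that $\|R\|\le\rho$. The embedding $H^1\subset L^6$ gives $\|q\|_*\le C\ell\|q\|$ for every $q$ supported in $\ell\bar\Omega$.

If $w\in L$, apply Lemma 4.1(a) to $\vartheta\ell^6v(\cdot/\ell)$, whose energy norm is at most $\ell^5\rho A^n$. We get
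$$\mathcal E_1\le CA^n\ell\rho .$$

Now let $w\notin L$. Stampacchia's truncation argument [24] gives $\|S^*q\|_\infty\le C\|q\|$. The constant does not depend on $\boldsymbol b$, because the convective term vanishes when tested with truncations of the solution. By (4.1), $|\bar p|\le C\rho\le\vartheta$ for large $k$.

The function $\phi_\ell=\ell^{-3/2}\phi(\cdot/\ell)$ satisfies
$$\|\phi_\ell\|_*\le C\ell,\qquad\|\phi_\ell\|_E\le1/\ell,\qquad(R,\phi_\ell)\ge\rho A^{-n}.$$
Lemma 4.1(b) then gives
$$\mathcal E_1\ge\|\bar u\|\ge cA^{-2n}\ell^{-2}\rho .$$

**Step 3: conclusion.** The two cases are separated by a factor $cA^{-4n}\kappa^{-1}$ in Step 1, and by a factor $cA^{-3n}\vartheta^{-3/4}$ in Step 2. Choose $\kappa=4^{-mn}$, respectively $k=2mn$, with a large fixed $m$. The estimator then decides $L$ in polynomial time. $\square$

**Remark 5.2** (other stabilizations). Matching stabilizations are used only to make the discrete solution unique. For any other combination, the theorem holds for estimators that are valid at every discrete solution.

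## 6. Sharpness

### 6.1. Matching upper bounds

Let $\nu=\kappa=1$ and $\vartheta=2$. Put
$$\hat y=S(f+\bar u_{\mathscr T}),\qquad\hat p=S^*(\bar y_{\mathscr T}-y_\Omega),\qquad\eta_{ct}=\|\bar u_{\mathscr T}-\Pi(-\bar p_{\mathscr T}/2)\|,$$
where $\Pi$ truncates to $[-1,1]$. The proof of [1, Theorem 4.2] (see also [16]) shows that
$$\mathcal E_0\le C\big(\|\hat y-\bar y_{\mathscr T}\|_E+\|\hat p-\bar p_{\mathscr T}\|_E+\eta_{ct}\big),$$
with an explicit constant. By (2.1), both $\|\bar y-\hat y\|_{(1)}$ and $\|\bar p-\hat p\|_{(1)}$ are at most $\mathcal E_0$. Moreover $\eta_{ct}\le2\mathcal E_0$. Hence, with absolute constants,
$$\mathcal E_s\simeq\|\hat y-\bar y_{\mathscr T}\|_{(s)}+\|\hat p-\bar p_{\mathscr T}\|_{(s)}+\eta_{ct}. \tag{6.1}$$
The term $\eta_{ct}$ is explicit, and the adjoint term has the same form as the state term. So it suffices to estimate $e=\hat y-\bar y_{\mathscr T}$. We have $e=S\mathcal R$, where
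$$\mathcal R(v)=(R,v)-(\nabla\bar y_{\mathscr T},\nabla v),\qquad R=f+\bar u_{\mathscr T}-\boldsymbol b\cdot\nabla\bar y_{\mathscr T}-\bar y_{\mathscr T}.$$
The next estimator combines a functional majorant [21] with the variational principle of [14].

**Theorem 6.1** (trading cost for efficiency). *On $\mathcal I$, the following hold.*

*(a) For each integer $m\ge1$, $\mathcal E_0$ has an estimator with gap $C(1+\mathrm{Pe}/m)$. It is computed from two positive definite linear systems with $O(m^3)$ unknowns.*

*(b) For each $s\in[0,1]$, $\mathcal E_s$ has an estimator with gap $C(1+\mathrm{Pe})^{1-s}$ that uses a bounded number of operations. Rounded upwards, it is polynomial-time.*

*Proof.* Let $\mathscr T^m$ be the edgewise subdivision of $\mathscr T$ of order $m$, which is uniformly shape regular [12]. For $z\in\mathbb V(\mathscr T^m)$ and $\boldsymbol\sigma$ in the Raviart–Thomas space $RT_1(\mathscr T^m)$, put
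$$\mathcal M(z,\boldsymbol\sigma)^2=\|z\|_E^2+\|\boldsymbol\sigma-\nabla\bar y_{\mathscr T}\|^2+\|R-\boldsymbol b\cdot\nabla z+\operatorname{div}\boldsymbol\sigma\|^2 .$$
Let $\mathcal R_z=\mathcal R-\boldsymbol b\cdot\nabla z$. Integration by parts shows that the last two terms bound $\|\mathcal R_z\|_*^2$. By (2.1),
$$\|e\|_E\le\|z\|_E+\|\mathcal R_z\|_*\le\sqrt2\,\mathcal M(z,\boldsymbol\sigma).$$

Conversely, let $\varphi$ be the Riesz representative of $\mathcal R_z$. Then $\boldsymbol\sigma^*=\nabla(\varphi+\bar y_{\mathscr T})$ has divergence $\varphi-R+\boldsymbol b\cdot\nabla z$. Let $\Pi_1$ be the $L^2$ projection onto elementwise affine functions. By [13, Theorem 3.2], some $\boldsymbol\sigma\in RT_1(\mathscr T^m)$ satisfies $\operatorname{div}\boldsymbol\sigma=\Pi_1\operatorname{div}\boldsymbol\sigma^*$ and
$$\|\boldsymbol\sigma-\boldsymbol\sigma^*\|^2\le C\sum_K\Big(\min_{\boldsymbol\tau\in RT_1(K)}\|\boldsymbol\sigma^*-\boldsymbol\tau\|_K^2+h_K^2\|(I-\Pi_1)\operatorname{div}\boldsymbol\sigma^*\|_K^2\Big).$$
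Since $R-\boldsymbol b\cdot\nabla z$ is elementwise affine, the right-hand side is at most $C\|\varphi\|_E^2$. Therefore
$$\min_{\boldsymbol\sigma}\mathcal M(z,\boldsymbol\sigma)\simeq\|z\|_E+\|\mathcal R_z\|_* .$$

For (a), let $z$ be the Scott–Zhang interpolant of $e$. Then $\|z\|_E\le C\|e\|_E$ and
$$\|\mathcal R_z\|_*\le\|e\|_E+\mathrm{Pe}\,\|e-z\|\le C(1+\mathrm{Pe}/m)\|e\|_E .$$
So we may use $\sqrt2\min_{z,\boldsymbol\sigma}\mathcal M$ in (6.1).

For (b), take $m=1$ and $z=0$. This gives a quantity equivalent to $\|\mathcal R\|_*=\|e\|_{(1)}$. Now apply (6.1) with $s=1$, and then (2.2). $\square$

**Corollary 6.2** (exact complexity). *Let $0<\delta\le1$. On $\mathcal I$, a polynomial-time estimator for $\mathcal E_0$ with gap $O((1+\mathrm{Pe})^{1-\delta})$ exists if and only if $\mathrm P=\mathrm{PSPACE}$.*

*Proof.* Necessity is Theorem 4.2(ii). For sufficiency, use Theorem 6.1(a) with $m\simeq1+\mathrm{Pe}$.

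Each minimum of $\mathcal M^2$ is a quotient of determinants of exponential size, whose entries are computable in polynomial space. Determinants can be computed in space polylogarithmic in the size of their input [4, 5]. So the estimator can be compared with a power of two in polynomial space.

Comparison with the case $m=1$ decides whether the estimator is zero. If it is not, the same comparison bounds its logarithm polynomially in absolute value. If $\mathrm P=\mathrm{PSPACE}$, we can therefore round the estimator up to a power of two in polynomial time. $\square$

### 6.2. The planar case

A planar solenoidal wind has a stream function. An estimator can exploit this by integrating the residual between streamlines.

**Theorem 6.3** (improvement in two dimensions). *Let $d=2$, $\nu=\kappa=1$ and $\vartheta=2$, and fix any mesh of $\Omega$. Then $\mathcal E_0$ has an estimator with gap $C(1+\mathrm{Pe})^{0.99}$ that is a finite formula. The constant depends only on the mesh.*

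*Proof.* By (6.1), we need only estimate $\|e\|_E$. Write $\mathcal R(v)=(R,v)+\sum_\gamma J_\gamma\int_\gamma v$, with constants $J_\gamma$ on the interior edges. Normalize so that $\|R\|_\infty+\max|J_\gamma|=1$, and let $\lambda=\mathrm{Pe}$. Since $\mathcal R(v)=(e,(I-\mathcal K)v)_E$ and $\mathcal R$ ranges over a fixed finite-dimensional space,
$$\|e\|_E=\sup_v\frac{\mathcal R(v)}{\|v\|_{(1)}},\qquad \frac{c}{1+\lambda}\le\|e\|_E\le C. \tag{6.2}$$
So we may assume that $\lambda$ is large. Put $M=\lambda^{1/100}$ and $t=M^{-5}$. Write $\boldsymbol b=\lambda\nabla^\perp\psi$, where $\psi$ is $C^1$, piecewise quadratic and zero on $\partial\Omega$. Let $\beta_K=\|\nabla\psi\|_{L^\infty(K)}\le1$.

**Step 1: geometry.** Let $\Sigma$ consist of the values of $\psi$ at the vertices and of the critical values of its restrictions to edges and elements. This set has bounded cardinality. Put $G=\{\operatorname{dist}(\psi,\Sigma)>t\}$.

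From a point $x\in K$, move towards the critical point of the polynomial $\psi|_K$, or along the kernel of its Hessian if that is singular. On reaching an edge, move along it so that the modulus of the tangential derivative does not increase. We arrive at a value in $\Sigma$ after a length of at most $3$, and the slope of $\psi$ along the path never exceeds $|\nabla\psi(x)|$. Hence $|\nabla\psi|\ge t/3$ on $G$.

It follows that $G$ is a union of boundedly many annuli filled by closed streamlines. The streamlines have bounded length, so their periods under $\nabla^\perp\psi$ are at most $C/t$.

Consider the tests
$$|J_\gamma|\le C_2M\lambda^{-1/2},\qquad\|R\|_{L^\infty(K)}\le C_2M(\lambda^{-1}+\beta_K),\qquad\Big|\int_\omega R\Big|\le C_2\lambda^{-1/5}. \tag{6.3}$$
They are imposed for all $\gamma$ and $K$, and for all components $\omega\subset G$ of sets $\{c_1<\psi<c_2\}$.

**Step 2: if $\|e\|_E\le M/\lambda$, the tests hold.** We insert three functions into (6.2).

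An edge bubble squeezed to width $1/\lambda$ has $\|v\|_{(1)}\le C\lambda^{1/2}$ and $|(R,v)|\le C/\lambda$. This gives the first test. The product of $R$ and an element bubble has $\|v\|_{(1)}\le C(1+\lambda\beta_K)\|R\|_{L^\infty(K)}$. This gives the second.

For the third, let $v=\min\{1,\lambda^{1/4}(\psi-c_1),\lambda^{1/4}(c_2-\psi)\}$ on $\omega$, and $v=0$ elsewhere. Then $\boldsymbol b\cdot\nabla v=0$ and $\|v\|_E\le C\lambda^{1/4}$. Together with the first test, this gives $|(R,v)|\le CM\lambda^{-1/4}$. By the coarea formula, $|(R,\mathbf 1_\omega-v)|\le C\lambda^{-1/4}/t=C\lambda^{-1/5}$. We fix $C_2$ accordingly.

**Step 3: if the tests hold, $\|e\|_E\le C/M$.** Let $\|v\|_{(1)}\le1$. The edge terms in $\mathcal R(v)$ are $O(1/M)$.

The Remez inequality for quadratics gives $|K\setminus G|\le C\min\{1,t/\beta_K\}^{1/2}$. With the second test and $|R|\le1$, we obtain
$$\|R\|_{L^2(\Omega\setminus G)}\le C(Mt)^{1/4}=C/M .$$

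Let $\tilde v$ be the mollification of $v$ at the scale $\varrho=M^{-6}$, which is smaller than $\operatorname{dist}(G,\partial\Omega)$. Then $\|v-\tilde v\|\le C\varrho$ and $\|\tilde v\|_{W^{1,\infty}}\le C/\varrho$. Since $\nabla\psi$ has a bounded Lipschitz constant and $\|\nabla^\perp\psi\cdot\nabla v\|_*\le1/\lambda$,
$$\|\nabla^\perp\psi\cdot\nabla\tilde v\|_{L^2(G)}\le C\big(\varrho+(\lambda\varrho)^{-1}\big)\le C\varrho .$$

In each annulus fix a gradient line of $\psi$, and let $V(\xi)$ be the value of $\tilde v$ where this line meets $\{\psi=\xi\}$. Then $|V|+|V'|\le C/(\varrho t)$. Integration along streamlines gives
$$\|\tilde v-V(\psi)\|_{L^1(G)}\le C\varrho/t=C/M .$$
Integration by parts in $\xi$ and the third test give
$$\Big|\int_GR\,V(\psi)\Big|\le C\lambda^{-1/5}M^{11}\le C/M .$$
Hence $|\mathcal R(v)|\le C/M$.

**Step 4: the estimator.** Let $\eta=C/M$ if (6.3) holds, and $\eta=C$ otherwise. By (6.2) and Steps 2 and 3,
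$$\|e\|_E\le\eta\le C(\lambda/M)\|e\|_E .$$
The sets $\omega$ form a semialgebraic family. Integrals of semialgebraic functions over such a family are definable in $\mathbb R_{\mathrm{an},\exp}$ [9]. So $\eta$ is a finite formula. $\square$

## References

1. A. Allendes, E. Otárola and R. Rankin, *A posteriori error estimators for stabilized finite element approximations of an optimal control problem*, arXiv:1605.03927.
2. M. Ben-Or, *Lower bounds for algebraic computation trees*, Proc. 15th ACM STOC, 1983.
3. H. Berestycki, F. Hamel and N. Nadirashvili, *Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena*, Comm. Math. Phys. 253 (2005).
4. S. J. Berkowitz, *On computing the determinant in small parallel time using a small number of processors*, Inform. Process. Lett. 18 (1984).
5. A. Borodin, *On relating time and space to size and depth*, SIAM J. Comput. 6 (1977).
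6. C. de Boor, K. Höllig and S. Riemenschneider, *Box Splines*, Springer, 1993.
7. M. Braverman, C. Rojas and J. Schneider, *Tight space-noise tradeoffs in computing the ergodic measure*, arXiv:1508.05372.
8. R. Cardona, E. Miranda, D. Peralta-Salas and F. Presas, *Constructing Turing complete Euler flows in dimension 3*, Proc. Natl. Acad. Sci. USA 118 (2021).
9. G. Comte, J.-M. Lion and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math. 44 (2000).
10. J. Dénes, *The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs*, Publ. Math. Inst. Hungar. Acad. Sci. 4 (1959).
11. L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math. 85 (1994).
12. H. Edelsbrunner and D. R. Grayson, *Edgewise subdivision of a simplex*, Discrete Comput. Geom. 24 (2000).
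13. A. Ern, T. Gudi, I. Smears and M. Vohralík, *Equivalence of local- and global-best approximations, a simple stable local commuting projector, and optimal hp approximation estimates in H(div)*, arXiv:1908.08158.
14. A. Fannjiang and G. Papanicolaou, *Convection enhanced diffusion for periodic flows*, SIAM J. Appl. Math. 54 (1994).
15. J. Guzmán, A. Lischke and M. Neilan, *Exact sequences on Worsey–Farin splits*, Math. Comp. 91 (2022).
16. K. Kohls, A. Rösch and K. G. Siebert, *A posteriori error analysis of optimal control problems with control constraints*, SIAM J. Control Optim. 52 (2014).
17. K.-J. Lange, P. McKenzie and A. Tapp, *Reversible space equals deterministic space*, J. Comput. System Sci. 60 (2000).
18. Y. Li, *Locally computable error estimators for conforming approximations of interface problems cannot be robust*, arXiv:2609.27817.
19. C. Moore, *Generalized shifts: unpredictability and undecidability in dynamical systems*, Nonlinearity 4 (1991).
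20. J. H. Reif, J. D. Tygar and A. Yoshida, *Computability and complexity of ray tracing*, Discrete Comput. Geom. 11 (1994).
21. S. Repin, *A Posteriori Estimates for Partial Differential Equations*, de Gruyter, 2008.
22. G. Sangalli, *A uniform analysis of nonsymmetric and coercive linear operators*, SIAM J. Math. Anal. 36 (2005).
23. G. Sangalli, *Robust a-posteriori estimator for advection-diffusion-reaction problems*, Math. Comp. 77 (2008).
24. G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965).
25. L. J. Stockmeyer and A. R. Meyer, *Word problems requiring exponential time*, Proc. 5th ACM STOC, 1973.
26. L. Tobiska and R. Verfürth, *Robust a posteriori error estimates for stabilized finite element methods*, IMA J. Numer. Anal. 35 (2015).
27. R. Verfürth, *Robust a posteriori error estimates for stationary convection-diffusion equations*, SIAM J. Numer. Anal. 43 (2005).
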